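# The Price of Unknown Hyperparameters in Bayesian Optimization of CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that minimizes the Conditional Value-at-Risk (CVaR) of a black-box function rarely knows how smooth that function is in the design or in the environment. The existing guarantee for this situation is governed by the roughest candidate kernel, even when the truth is smooth. We determine which regret exponents one algorithm can attain across product Matérn kernels, uniformly in the risk level. The characterization is exact whenever the environment has at least the dimension of the design, and in all other dimensions outside one range of smoothness. It reveals a threshold: ignorance of the environmental smoothness is free exactly when the design smoothness is at most two. For Value-at-Risk it is never free. For a squared-exponential design kernel in dimension $d$, the additive price at risk level $\alpha$ is $\min\{\sqrt{T/(1-\alpha)},\,T^{(2+d)/(4+d)}\}$, up to a factor $T^{o(1)}$. The upper bounds come from one algorithm, which applies to arbitrary candidate kernels and to every convex risk measure. It audits the tails claimed by its surrogate, at a cost that does not depend on the environment's kernel.

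## 1 Introduction

Risk-averse Bayesian optimization (BO) seeks a design $x$ whose loss $f(x,W)$ stays small when the environment $W$ is unfavorable. The usual criterion is $\mathrm{CVaR}_\alpha$. Algorithms based on a Gaussian process (GP) surrogate have regret bounds that hold for every level $\alpha$ and every law of $W$ (Nguyen et al., 2021b), which matters when failures are very rare. These bounds require the correct kernel.

Margraf et al. (2026) point out that a surrogate which is too smooth in $w$ can miss the tail entirely. Given a finite set $\Theta$ of candidate kernels, they prove regret $\tilde O(|\Theta|\sqrt T\max_{\theta\in\Theta}\gamma_T^\theta)$, where $\gamma_T^\theta$ is the maximum information gain. Because of the maximum, one rough candidate, added as insurance against a narrow tail, weakens the bound for every objective. This leaves a basic question open. Can a learner do as well as one that knows the kernel, and if not, how much must it lose?

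In ordinary bandits, adapting to unknown smoothness has a polynomial cost (Locatelli and Carpentier, 2018; Hadiji, 2019; Liu and Singh, 2023). Smoothness in the environment turns out to behave differently. If the risk of a design is underestimated, that design keeps being queried and the error is corrected. Only overestimation is dangerous, because it can remove the optimum for good. For a convex risk measure, overestimation can be detected without a model of the environment: the surrogate names a tail distribution, and sampling from it bounds the true risk from below. The price of adaptation is the number of such checks.

Our **contributions** are the following.

- We show that $O(\Delta^{-d/s})$ checks certify any surrogate to accuracy $\Delta$ when $f$ is $s$-Hölder in the design, $s\le2$. The count holds for every convex risk measure and any dependence on the environment (Lemma 2).
- We give an algorithm whose regret is $\tilde O(\sqrt{|\Theta|T\gamma_T^{\theta^\star}})$ for the *correct* kernel $\theta^\star$, plus a term that depends only on the design smoothness (Theorem 5).
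- We characterize the attainable regret exponents for product Matérn kernels with both smoothness parameters unknown (Theorem 6). This gives the threshold at design smoothness two and separates CVaR from VaR (Corollary 7).
- We determine how the price grows with the risk level (Theorem 8).

## 2 Related Work

**Risk-averse Bayesian optimization.** Cakmak et al. (2020) optimize risk measures over a controllable environment. With a known kernel, regret bounds exist for VaR and CVaR (Nguyen et al., 2021a,b), and for worst-case and distributionally robust objectives (Bogunovic et al., 2018; Kirschner et al., 2020). The closest work is that of Margraf et al. (2026), whose query model and regret we adopt. We know of no earlier lower bound on adaptation to the environment's kernel.

**Unknown kernel hyperparameters.** Berkenkamp et al. (2019) and Ziomek et al. (2024, 2025) handle unknown lengthscales and priors in risk-neutral BO. Locatelli and Carpentier (2018) show that minimax adaptation to Hölder smoothness is impossible. Hadiji (2019) finds the resulting Pareto frontier, and Liu and Singh (2023) carry the trade-off over to Matérn kernels. We use Hadiji's notion of attainable rates and the change-of-measure scheme of these three papers. In their problems, a single exponent governs both learning and adaptation. For CVaR, two different exponents are needed.

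**Tools.** Maximum-variance sampling within phased elimination follows Vakili et al. (2021) and Li and Scarlett (2022). Our tournament is the selection rule of Mahalanabis and Štefankovič (2008), applied in the supremum norm. The counting step in Lemma 2 is a semiconvex version of Dudley's (1974) approximation of convex bodies, using Minty's (1962) parametrization. We also use barycentric spanners (Awerbuch and Kleinberg, 2004).

## 3 Risk-Averse Bayesian Optimization

Let $f:\mathcal X\times\mathcal W\to[-1,1]$ be unknown, with $\mathcal X\subseteq[0,1]^d$, and write $f_x=f(x,\cdot)$. The law $\mathbb P_W$ is known. In round $t$ the learner chooses $(x_t,w_t)$ and observes $y_t=f(x_t,w_t)+\varepsilon_t$, with independent standard Gaussian noise.

A *risk measure* is a monotone functional $\rho$ with $\rho(g+a)=\rho(g)+a$ for constants $a$. It is therefore 1-Lipschitz in the supremum norm. Our main examples are
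$$\mathrm{VaR}_\alpha(g)=\inf\{z:\mathbb P(g(W)\le z)\ge\alpha\},\qquad \mathrm{CVaR}_\alpha(g)=\max_{q\le \mathbb P_W/(1-\alpha)}\langle q,g\rangle,$$
where $q$ ranges over probability distributions. Put
$$F(x)=\rho(f_x),\qquad F^\star=F(x^\star)=\min_xF(x),\qquad R_T=\sum_{t=1}^T\big(F(x_t)-F^\star\big).$$

In Section 4, $\mathcal X$ and $\mathcal W$ are finite, and their sizes enter only through logarithms. If $\rho$ is convex, it has at each $g$ a subgradient $q$:
$$\rho(g')\ge\rho(g)+\langle q,g'-g\rangle\quad\text{for all }g'.\tag{1}$$
Monotonicity and the translation property make $q$ a probability vector. CVaR, the worst case and distributionally robust expectations are convex. VaR is not.

Each candidate $\theta\in\Theta$ is a kernel $k_\theta\le1$ on $\mathcal X\times\mathcal W$, with RKHS norm $\|\cdot\|_\theta$. Its information gain $\gamma_n^\theta$ is the maximum of $\frac12\log\det(I+\mathbf K)$ over Gram matrices $\mathbf K$ of $n$ points, with repetitions allowed. We assume $\|f\|_{\theta^\star}\le B$ for some $\theta^\star\in\Theta$. Neither $\theta^\star$ nor $B$ is known.

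A *section* of $f$ is a function $f(\cdot,w)$. We call it $(s,H)$-Hölder if it extends to a function $g$ on $\mathbb R^d$ such that:

- for $0<s\le1$, $|g(x)-g(y)|\le H|x-y|^s$;
- for $1<s\le2$, $|\nabla g|\le H$ and $|\nabla g(x)-\nabla g(y)|\le H|x-y|^{s-1}$.

## 4 CVaR BO with Audited Surrogates

### 4.1 Proposed algorithm

The algorithm works in phases. A phase has an active set $A\subseteq\mathcal X$ and a size $n$, and queries only designs in $A$. It fits a surrogate, audits it, and eliminates designs. An integer *budget* $b\in[|\Theta|,T]$ sets the regret that the learner is willing to spend on audits. The integer $L$ is a logarithmic confidence parameter, fixed in Theorem 5.

**Fitting.** Let $n'=\lfloor n/|\Theta|\rfloor$. Each candidate $\theta$ starts from its prior and makes $n'$ queries, each at a point of $A\times\mathcal W$ with maximal posterior variance. Let $\mu_\theta$ be its posterior mean.

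The candidates then play a tournament. While at least two remain, find the remaining pair and the point $z\in A\times\mathcal W$ that maximize $|\mu_\theta(z)-\mu_{\theta'}(z)|$. Query $z$ another $n'$ times, and drop the member of the pair that is farther from the sample mean. Let $\hat f$ be the winner's mean, clipped to $[-1,1]$. Fitting takes at most $2n$ queries.

**Lemma 1 (Fitting error).** *With probability at least $1-2(|\mathcal X||\mathcal W|+|\Theta|)e^{-L}$, on all of $A\times\mathcal W$,*
$$|\hat f-f|\le e(n):=\min\Big\{2,\ 15(B+\sqrt L)\sqrt{|\Theta|(1+\gamma_n^{\theta^\star})/n}\Big\}.$$

The surrogate thus has the accuracy of the correct kernel. The learner does not know $e(n)$, however, so it cannot build a confidence band from it.

**Auditors.** A *probe* is a probability distribution $\pi$ on $A\times\mathcal W$, and $\pi(g)$ denotes the mean of $g$ under $\pi$. The *weight* of a finite set $\mathcal P$ of probes is $\sum_z\max_{\pi\in\mathcal P}\pi(z)$, which is at most $|\mathcal P|$.

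A *$(K,\eta,c)$-auditor* maps each pair $(A,\hat f)$ to a set of probes of weight at most $K$. It is *sound for $f$* if, for every input,
$$\max_{x\in A}\big[\rho(\hat f_x)-F(x)\big]\le c\,(D+\eta),\qquad D:=\max_{\pi\in\mathcal P}|\pi(\hat f-f)|.\tag{2}$$
Sound or not, an auditor never sees a discrepancy $D$ larger than the fitting error. We can therefore run many auditors at once.

The next lemma is the main tool. Let $\mathcal S_\kappa$ be the set of $C^2$ functions on $\mathbb R^d$ whose gradient and Hessian have norm at most $\kappa$ everywhere.

**Lemma 2 (Curvature auditor).** *Let $\rho$ be convex. For every integer $k\ge1$ and every $\eta>0$ there is a $(C_dk^d,\eta,C_d)$-auditor that is sound whenever each section of $f$ is uniformly within $\eta$ of a member of $\mathcal S_{\eta k^2}$. The constant $C_d$ depends only on $d$.*

The *standard auditors* are those of Lemma 2 with $k=1,2,4,\dots$, $k^d\le b$ and $\eta=k^d/b$. For CVaR at moderate levels, a second auditor can be cheaper.

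**Lemma 3 (Tail auditor).** *Let $\rho=\mathrm{CVaR}_\alpha$, and let $V$ be an $M$-dimensional space of functions on $\mathcal X$, with $M\ge1$. For every $\eta>0$ there is a $(3M/(1-\alpha),\eta,4M)$-auditor that is sound whenever each section of $f$ is uniformly within $\eta$ of a member of $V$.*

**Audited lower bounds.** Suppose we use $I\ge0$ auditors with parameters $(K_i,\eta_i,c)$, where $c\ge1$. For auditor $i$, draw $8L+1$ blocks of $8n$ independent queries $z$ from $\bar\pi\propto\max_{\pi\in\mathcal P}\pi$. Estimate each $\pi(f)$ by the median of the block averages of $y\,\pi(z)/\bar\pi(z)$. Let $\hat D_i$ be the resulting plug-in estimate of $D$, and set
$$\ell(x)=\rho(\hat f_x)-\frac{cb}{n}-c\max_{i\le I}\Big(\hat D_i-\sqrt{K_i/n}\Big)_+ .\tag{3}$$
An empty maximum is zero. Let $N_{\mathcal P}\ge1$ bound the total number of probes in a phase.

**Lemma 4 (Audited bound).** *Let $n\le T$. Given the event of Lemma 1, with probability at least $1-N_{\mathcal P}e^{-L}$ every $x\in A$ satisfies*
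$$F(x)-E(n)\le\ell(x)\le F(x)+\epsilon,$$
*where $E(n)=2c\,(e(n)+b/n)$ and*
$$\epsilon=\min\Big\{\max_{1\le t\le T}\big(e(t)-b/t\big)_+,\ \ \min_{i\text{ sound for }f}c\,(\eta_i+K_i/b)\Big\}.\tag{4}$$

**Elimination.** The accuracy $E(n)$ is still unknown. Each phase therefore keeps a slack $\lambda_j$, which is doubled when it proves too small.

> **Algorithm 1: Audited elimination**
>
> Set $J=\lfloor\log_2(T/b)\rfloor$, $n_j=2^jb$ and $\lambda_j=2^{-j}$ for $0\le j\le J$. Stop as soon as $T$ queries have been made.
>
> 1. Begin a *pass* with $A_0=\mathcal X$.
> 2. For $j=0,\dots,J$:
>    - Fit and audit on $(A_j,n_j)$ with fresh queries, obtaining $\ell_j$ from (3).
>    - Set $v_j=\min_{A_j}\ell_j+\lambda_j$, and choose $i\le j$ with the smallest $v_i$.
>    - Set $A_{j+1}=\{x\in A_j:\ell_j(x)\le v_i\}$.
>    - If $A_{j+1}$ is empty, double $\lambda_i$ and return to line 1.
> 3. Query any design in $A_{J+1}$ in all remaining rounds.

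### 4.2 Regret guarantee

**Theorem 5 (Cumulative regret).** *Let $\delta\in(0,1)$ and $L=\lceil\log(5cT|\Theta||\mathcal X||\mathcal W|N_{\mathcal P}/\delta)\rceil$. For every risk measure, with probability at least $1-\delta$,*
$$R_T\le Cc(I+1)L^4\big(b+Te(T)\big)+3T\epsilon,\tag{5}$$
*where $C$ is universal. Suppose further that $\rho$ is convex and all sections are $(s,H)$-Hölder, with $s\le2$ and $H\ge1$. Then the standard auditors give*
$$R_T=\tilde O\Big((B+1)\sqrt{|\Theta|\,T\,(1+\gamma_T^{\theta^\star})}+b+T\,H^{\frac d{s+d}}\,b^{-\frac s{s+d}}\Big).\tag{6}$$
*Here $\tilde O$ hides powers of $L$ and constants depending on $d$. None of $\theta^\star,B,s,H$ is an input.*

With $b\asymp T^{(s+d)/(2s+d)}$, the last two terms of (6) have order $T^{(s+d)/(2s+d)}$. This price does not depend on the risk measure, on the dimension of the environment, or on how rough the other candidates are in $w$.

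## 5 The Price of Adaptation

### 5.1 Attainable rates

Now let $\mathcal X=[0,1]^d$ and $\mathcal W=[0,1]^{d_W}$. A candidate $\theta=(\nu_X,\nu_W)\in(0,\infty]\times(0,\infty)$ denotes the product of a Matérn-$\nu_X$ kernel in $x$ and a Matérn-$\nu_W$ kernel in $w$, with any fixed lengthscales. The value $\nu_X=\infty$ stands for the kernel $e^{-|x-x'|^2/2}$. The nonempty set $\Theta$ may be infinite.

A function $r:\Theta\to[0,1]$ is *attainable* if one algorithm, given $T$, $\alpha$ and $\mathbb P_W$, satisfies
$$\sup_{\alpha,\ \mathbb P_W,\ \|f\|_\theta\le1}\mathbb E R_T\le T^{r(\theta)+o(1)}\qquad\text{for every }\theta\in\Theta.$$
Define a *learning exponent* and an *audit exponent* by
$$p_\theta=\max\Big\{\frac d{\nu_X},\frac{d_W}{\nu_W}\Big\},\qquad a_\theta=\max\Big\{\frac d{\nu_X},\ \min\Big(\frac{d_W}{\nu_W},\frac d2\Big)\Big\},$$
and put $r^\star(\theta)=(1+p_\theta)/(2+p_\theta)$.

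**Theorem 6 (Adaptation frontier).** *Let $r:\Theta\to[0,1]$ and $m=\inf_\Theta r$.*

*(a) Suppose that $d_W\ge d$, or that no candidate has $\nu_W<2<\nu_X$. Then $r$ is attainable for CVaR if and only if*
$$r(\theta)\ge\max\Big\{r^\star(\theta),\ 1-\frac m{1+a_\theta}\Big\}\qquad\text{for all }\theta\in\Theta.\tag{7}$$
*Condition (7) is sufficient without either hypothesis.*

*(b) In all dimensions, $r$ is attainable for VaR if and only if (7) holds with $p_\theta$ in place of $a_\theta$.*

The proof shows in all dimensions that $r^\star(\theta)$ is the minimax exponent when $\theta$ is known, for both risk measures. We call it the *oracle exponent*.

**Corollary 7 (Threshold at smoothness two).** *Let $d_W\ge d$ and $\Theta=\{\nu_X\}\times(0,\infty)$. For CVaR, the oracle exponents are simultaneously attainable if and only if $\nu_X\le2$. For VaR they never are. The "if" direction holds in all dimensions.*

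*Proof.* Put $p_0=d/\nu_X$ and take $r=r^\star$, so that $m=(1+p_0)/(2+p_0)$. If $\nu_X\le2$, then $a_\theta=p_0$ for every $\theta$. The second term in (7) then equals $m$, so (7) holds.

At any $\theta$ with $a_\theta=p_\theta$, condition (7) requires $m\ge r^\star(\theta)$. If $\nu_X>2$, this fails at $\nu_W=2d_W/d$, where $a_\theta=p_\theta=d/2>p_0$. For VaR the corresponding condition fails at every $\theta$ with $p_\theta>p_0$. ∎

For example, let $d=d_W=1$, $\nu_X=3/2$ and $\nu_W\in\{5/2,1/2\}$. The oracle exponents are $5/8$ and $3/4$, and for CVaR one algorithm attains both. For VaR, attaining $5/8$ forces the second exponent up to $19/24$. The bound $\sqrt T\max_\theta\gamma_T^\theta$ is not sublinear here.

### 5.2 Dependence on the risk level

Above the threshold, the price increases with risk aversion and then saturates.

**Theorem 8 (Price at level $\alpha$).** *Let $d_W\ge d$, $\Theta=\{\infty\}\times(0,\infty)$, and $\rho=\mathrm{CVaR}_\alpha$ with $1-\alpha=T^{-\tau}$, $\tau>0$. For $m\ge1/2$, some algorithm satisfies*
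$$\sup_{\mathbb P_W,\ \|f\|_\theta\le1}\mathbb ER_T\le T^{o(1)}\big(T^{r^\star(\theta)}+T^m\big)\qquad\text{for all }\theta\in\Theta$$
*if and only if*
$$m\ge m^\star:=\min\Big\{\frac{1+\tau}2,\ \frac{2+d}{4+d}\Big\}.$$

A learner that knows the kernel needs no such additive term at any level. This gives a precise, algorithm-independent form to the contention of Margraf et al. (2026) that hyperparameter uncertainty is more harmful for tail objectives.

## 6 Conclusion

For convex risk measures, certifying a tail can be much cheaper than finding it, and only the cost of certification enters the trade-off between candidate kernels. At accuracy $\Delta$, certification needs about $\Delta^{-d/\min(\nu_X,2)}$ probes. When $\nu_X\le2$, even an oracle must explore that many design regions, so the environment's hyperparameters are free.

**Limitations and future work.** When $d_W<d$ and some candidate has $\nu_W<2<\nu_X$, our CVaR bounds need not match: we prove necessity only with $d/2$ replaced by $d_W/2$ in $a_\theta$. Theorem 6 concerns guarantees that are uniform in $\alpha$ and $\mathbb P_W$. Its hard CVaR instances let $\alpha\to1$, so it does not give minimax rates at a fixed level. Algorithm 1 works on a fine discretization and is not designed for computational efficiency.

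# Appendix

## A Proofs

Sections A.1 and A.2 analyze the algorithm. Section A.3 derives the upper bounds of Theorems 6 and 8, and Section A.4 proves the lower bounds.

### A.1 Fitting and auditing

**Proof of Lemma 1.** Given $A$, the queries $z_1,\dots,z_{n'}$ of $\theta^\star$ do not depend on the noise. Posterior variances decrease, and each query has maximal variance. Hence the final variance satisfies
$$\sigma^2(z)\le\frac1{n'}\sum_i\sigma_{i-1}^2(z_i)\le\frac1{n'\log2}\sum_i\log\big(1+\sigma_{i-1}^2(z_i)\big)\le\frac{3\gamma_n^{\theta^\star}}{n'}.$$

Write $\mu_{\theta^\star}(z)=\sum_i\omega_iy_i$. The posterior formulas give
$$\sigma^2(z)=\Big\|k_{\theta^\star}(z,\cdot)-\sum_i\omega_ik_{\theta^\star}(z_i,\cdot)\Big\|_{\theta^\star}^2+|\omega|^2.$$
So the bias is at most $B\sigma(z)$, and the noise term is Gaussian with variance at most $\sigma^2(z)$. With the stated probability, $\mu_{\theta^\star}$ has error at most $e_0=(B+\sqrt{2L})\sqrt{3\gamma_n^{\theta^\star}/n'}$ everywhere, and every tournament mean has error at most $e_1=\sqrt{2L/n'}$.

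If $\theta^\star$ wins, the error is at most $e_0$. If it is dropped, both predictions in that match are within $e_0+e_1$ of the sample mean. The match had maximal disagreement, so all candidates then remaining are uniformly within $2(e_0+e_1)$ of $\mu_{\theta^\star}$. The winner therefore has error at most $3e_0+2e_1$. Finally, $n'\ge n/(2|\Theta|)$, and clipping cannot increase the error. ∎

**Proof of Lemma 2.** Put $\kappa=\eta k^2$ and $\mathcal S=\mathcal S_\kappa$. The probes will depend only on $(A,\hat f)$. To verify (2), fix $\tilde f$ with all sections in $\mathcal S$ and $|\tilde f-f|\le\eta$.

*Step 1: Testing the smoothness of the surrogate.* Let
$$u=\max_w\ \inf_{g\in\mathcal S}\ \max_{x\in A}|g(x)-\hat f(x,w)|,$$
with the outer maximum attained at $w_0$. Partition $[0,1]^d$ into $k^d$ equal cubes. Let $\Pi g$ be the function that equals, on each cube, the first-order Taylor polynomial of $g$ at its center. For $g\in\mathcal S$ we have $|\Pi g-g|\le d\eta$. Moreover, $\Pi\mathcal S$ is a convex subset of a space of dimension $(d+1)k^d$.

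By the definition of $u$, the finitely many convex sets
$$\{h\in\Pi\mathcal S:\ |h(x)-\hat f(x,w_0)|<u-d\eta\},\qquad x\in A,$$
have no common point. By Helly's theorem, some $(d+1)k^d+1$ or fewer of them have no common point. Take the point masses at the corresponding pairs $(x,w_0)$ as probes.

The function $\Pi\tilde f(\cdot,w_0)$ lies outside one of these sets. At that probe, $u-d\eta\le d\eta+\eta+D$. Thus
$$u\le D+(2d+1)\eta.\tag{8}$$

*Step 2: Few tail distributions suffice.* Choose $g$ with all sections in $\mathcal S$ and $|g-\hat f|\le u+\eta$ on $A\times\mathcal W$. For $x\in A$, let $q_x$ be a subgradient of $\rho$ at $g_x$, and define
$$G_x(y)=\rho(g_x)+\langle q_x,g_y-g_x\rangle.$$
Since $q_x$ is a probability vector, $G_x\in\mathcal S$. By (1), $\Gamma(x,y):=G_y(y)-G_x(y)\ge0$ for $x,y\in A$.

Set $\Psi(x)=2x+\nabla G_x(x)/\kappa\in[-1,3]^d$. Taylor's theorem, applied to $G_x$ at $x$ and to $G_y$ at $y$, gives
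$$\begin{aligned}0\le\Gamma(x,y)+\Gamma(y,x)&\le\langle\nabla G_y(y)-\nabla G_x(x),\,y-x\rangle+\kappa|y-x|^2\\&=\kappa\langle\Psi(y)-\Psi(x),\,y-x\rangle-\kappa|y-x|^2.\end{aligned}$$
It follows that $|y-x|\le|\Psi(y)-\Psi(x)|$ and $\Gamma(x,y)\le\kappa|\Psi(y)-\Psi(x)|^2$.

Partition $[-1,3]^d$ into $(4k)^d$ cubes of side $1/k$, and group the points of $A$ by the cube containing $\Psi(x)$. Any $x,y$ in one group satisfy
$$|x-y|^2\le d/k^2,\qquad G_x(y)\ge\rho(g_y)-d\eta.\tag{9}$$

*Step 3: Few designs per distribution suffice.* Fix a group $Y$ and a point $x\in Y$. Among the simplices with vertices in $Y$, choose one of maximal volume in the affine hull of $Y$. By Cramer's rule, each point of $Y$ is an affine combination of its at most $d+1$ vertices, with coefficients in $[-1,1]$. For each vertex $y$, add the probe that fixes the design $y$ and draws $w\sim q_x$. In total there are at most $C_dk^d$ probes.

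Let $\Phi(y)=\langle q_x,g_y-\tilde f_y\rangle$. At the vertices, $|\Phi|\le u+D+2\eta$. The Hessian of $\Phi$ has norm at most $2\kappa$, so by (9), $\Phi$ is within $d\eta$ of an affine function on $Y$. Therefore, on all of $Y$,
$$|\Phi|\le(d+1)\big(u+D+(d+2)\eta\big)+d\eta.$$
For $y\in Y$, (1) and (9) give
$$F(y)\ge G_x(y)-\langle q_x,g_y-f_y\rangle\ge\rho(\hat f_y)-(u+\eta)-d\eta-|\Phi(y)|-\eta.$$
Together with (8), this proves (2). ∎

**Proof of Lemma 3.** Take a basis of the restriction of $V$ to $A$. Choose at most $M$ points $x_i\in A$ that maximize the absolute determinant of its evaluation matrix. Then $v(y)=\sum_i\beta_i(y)v(x_i)$ for all $v\in V$ and $y\in A$, with $|\beta_i(y)|\le1$.

Put $\mathcal Rg(y,w)=g(y,w)-\sum_i\beta_i(y)g(x_i,w)$. By hypothesis, $|\mathcal Rf|\le(M+1)\eta$. Let $(y_0,w_0)$ maximize $|\mathcal R\hat f|$. Use point probes at $(y_0,w_0)$ and at each $(x_i,w_0)$. These ensure $|\mathcal R\hat f|\le(M+1)(D+\eta)$.

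For $y\in A$, let $q_y\le\mathbb P_W/(1-\alpha)$ attain $\mathrm{CVaR}_\alpha(\hat f_y)$. For each $i$ and $y$, add the probe that fixes $x_i$ and draws $w\sim q_y$. The total weight is at most $M+1+M/(1-\alpha)\le 3M/(1-\alpha)$. Finally,
$$\rho(\hat f_y)-F(y)\le\langle q_y,\hat f_y-f_y\rangle\le MD+\|\mathcal R\hat f\|_\infty+\|\mathcal Rf\|_\infty\le4M(D+\eta).\qquad∎$$

**Proof of Lemma 4.** For auditor $i$ we have $\pi\le K_i\bar\pi$. Hence $y\,\pi(z)/\bar\pi(z)$ has mean $\pi(f)$ and second moment at most $2K_i$. By Chebyshev's inequality, a block average errs by more than $t_i=\sqrt{K_i/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L}$. So $|\hat D_i-D_i|\le t_i$ for all $i$, with the stated probability.

Since $\hat D_i-t_i\le D_i\le e(n)$, we obtain $\ell\ge F-e(n)-cb/n-c\,e(n)\ge F-E(n)$.

For the upper bound, (3) gives $\ell\le F+e(n)-b/n$. If auditor $i$ is sound, (2) also gives
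$$\ell\le F+c\,(\eta_i+2t_i-b/n)\le F+c\,(\eta_i+K_i/b),$$
because $2\sqrt{K_i/n}\le b/n+K_i/b$. ∎

### A.2 Proof of Theorem 5

There are at most $T$ phases, each using fresh queries. By the choice of $L$, Lemmas 1 and 4 hold in every completed phase with probability at least $1-\delta$. We work on this event and write $E_j=E(n_j)$.

**Step 1: The slacks stay small.** Suppose $\lambda_i$ is doubled in phase $j$. Then $A_{j+1}$ is empty, so $x^\star$ was removed in some phase $j'\le j$ of the current pass. Hence, before the doubling,
$$F^\star+\epsilon\ge\ell_{j'}(x^\star)>\min_{i'\le j'}v_{i'}\ge v_i\ge F^\star-E_i+\lambda_i.$$
Initially $\lambda_i=b/n_i\le E_i$. Thus $\lambda_i\le2(E_i+\epsilon)$ at all times.

**Step 2: There are few passes.** We have $E_i\le6c$ and $\epsilon\le2$, so every slack stays in $[1/T,16c]$. The number of passes is at most $1+(J+1)\log_2(16cT)=O(L^2)$.

**Step 3: Surviving designs are good.** If $x^\star\in A_j$, then $v_j\le F^\star+\epsilon+\lambda_j$. Otherwise $x^\star$ was removed earlier in the pass, and $\min_{i\le j}v_i<F^\star+\epsilon$. In both cases, every $x\in A_{j+1}$ satisfies
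$$F(x)-F^\star\le E_j+\epsilon+\lambda_j\le3(E_j+\epsilon).$$

**Step 4: Cumulative regret.** The terms $3\epsilon$ contribute at most $3T\epsilon$ in total. Since $n\,e(n)$ is nondecreasing, $n_jE_j\le2c\,(b+Te(T))$.

Phase $j$ makes $O((I+1)Ln_j)$ queries. Apart from $3\epsilon$, each costs at most $3E_{j-1}$ if $j\ge1$, and at most $2$ if $j=0$. So each phase contributes $O(c(I+1)L(b+Te(T)))$. There are $O(L)$ phases per pass and $O(L^2)$ passes. Line 3 lasts at most $T<2n_J$ rounds and contributes at most $6n_JE_J$. This proves (5).

**Step 5: Hölder sections.** Convolve an $(s,H)$-Hölder function with an even smooth mollifier of width $1/k$. This changes it by at most $CHk^{-s}$, and the result has gradient and Hessian bounded by $CHk^{2-s}$, where $C\ge1$ depends only on $d$. The standard auditor with parameter $k$ is therefore sound once $k^d/b\ge CHk^{-s}$.

Let $k$ be the least power of two with this property, so that $k\le2(CHb)^{1/(s+d)}$. If $k^d\le b$, this auditor is in use, and (4) gives $\epsilon=O(k^d/b)$. If $k^d>b$, the same bound follows from $\epsilon\le2$. Hence $\epsilon=O(H^{d/(s+d)}b^{-s/(s+d)})$, which proves (6). ∎

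### A.3 Upper bounds in Theorems 6 and 8

We use two standard facts.

- The Matérn-$\nu$ RKHS on $[0,1]^d$ consists of the restrictions of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2004, Chapter 10).
- The RKHS of $e^{-|x-x'|^2/2}$ has the orthonormal basis $x^\beta e^{-|x|^2/2}/\sqrt{\beta!}$, $\beta\in\mathbb N_0^d$, and embeds continuously in every Sobolev space on the cube (Steinwart and Christmann, 2008, Section 4.4).

A section of $f$ has design-RKHS norm at most $\|f\|_\theta$. By Sobolev embedding, sections of functions in the unit ball are $(s,O(1))$-Hölder for every $s<\min(\nu_X,2)$. These functions are likewise Hölder in $w$.

**Lemma 9 (Information gain).** *If $\nu_X,\nu_W<\infty$ and $p_\theta/(2+p_\theta)<u\le1$, then $\gamma_n^\theta=O(n^u)$.*

*Proof.* Extend a function, multiply it by a cutoff, and periodize. This embeds the Matérn-$\nu_X$ space continuously in the RKHS of
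$$\sum_{j\in\mathbb Z^d}\xi_je^{\mathrm i\langle j,x-x'\rangle},\qquad \xi_j=(1+|j|^2)^{-\nu_X-d/2}.$$
So a constant multiple of this kernel dominates the Matérn kernel in the positive semidefinite order. The same holds in $w$, with weights $\xi'_{j'}$, and the order is preserved by products.

Hadamard's inequality in feature space, together with $\log(1+t)\le t^u/u$, gives
$$2\gamma_n^\theta\le\sum_{j,j'}\log(1+Cn\xi_j\xi'_{j'})\le\frac{(Cn)^u}{u}\sum_j\xi_j^u\sum_{j'}(\xi'_{j'})^u.$$
Both series converge, since $u$ exceeds $d/(2\nu_X+d)$ and $d_W/(2\nu_W+d_W)$. ∎

**Step 1: Reduction to finite sets.** Replace $\mathcal X$ and the support of $\mathbb P_W$ by nets of mesh $T^{-\log T}$, moving the mass of $\mathbb P_W$ to nearest net points. By Hölder continuity, this changes the cumulative regret by $o(1)$, uniformly in $\alpha$ and $\mathbb P_W$.

As candidates, use the first $\lceil\log T\rceil$ pairs in an enumeration of the positive rational pairs. Set $\delta=1/T$ and $b=\lceil T^m\rceil$. Then $L$ is polylogarithmic in $T$, and the failure event adds at most 2 to the expected regret. Use the standard auditors for CVaR and no auditors for VaR.

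**Step 2: The learning exponent.** Fix $\theta$ and $0<v<1/(2+p_\theta)$. Choose a rational pair $\theta'$ with smaller coordinates such that $v<1/(2+p_{\theta'})$. It is a candidate for all large $T$, and $\|f\|_{\theta'}=O(\|f\|_\theta)$.

By Lemma 9, $e(n)\le\Lambda n^{-v}$ with $\Lambda$ polylogarithmic in $T$. If $e(n)>b/n$, then $n^{1-v}>b/\Lambda$, and so $e(n)\le\Lambda(b/\Lambda)^{-v/(1-v)}$. Letting $v\uparrow1/(2+p_\theta)$ gives
$$Te(T)\le T^{r^\star(\theta)+o(1)},\qquad \epsilon\le T^{-m/(1+p_\theta)+o(1)}.$$
Since $m\le r(\theta)$, bound (5) proves sufficiency in Theorem 6(b).

**Step 3: The audit exponent.** For CVaR we may also apply (6), with $s\uparrow\min(\nu_X,2)$. Since $a_\theta=\min\{p_\theta,\ d/\min(\nu_X,2)\}$, the better of the two bounds proves sufficiency in Theorem 6(a).

**Step 4: A prescribed risk level.** It suffices to treat $m=m^\star$. If $m^\star=(2+d)/(4+d)$, then $r=\max(r^\star,m^\star)$ satisfies (7), because $a_\theta\le d/2$.

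Otherwise $m^\star=(1+\tau)/2$. Truncating the squared-exponential basis at degree $l$ approximates every section within $(\sum_{i>l}d^i/i!)^{1/2}$. This is at most $1/T$ for some $l=O(\log T)$. Use the auditor of Lemma 3 with $\eta=1/T$ and $M=O(\log^dT)$. Then $T\epsilon\le T^{1+\tau+o(1)}/b=T^{m^\star+o(1)}$, and (5) gives the upper bound in Theorem 8. ∎

### A.4 Lower bounds in Theorems 6 and 8

For objectives $f_0,\dots,f_N$, write $F_i$ for the risk function, $\mathrm{gap}_i=F_i-\min F_i$, and $R(f_i)$ for the expected regret of a given algorithm. Constants $c_0,C>0$ may depend on the dimensions and kernels, but not on $\Delta$ or $T$.

**Lemma 10 (Change of measure).** *Suppose that $\mathrm{gap}_0+\mathrm{gap}_i\ge c_0\Delta$ everywhere for all $i\ge1$, and that $\frac1N\sum_i(f_i-f_0)^2(x,w)\le U(x)$. Then for some $i\ge1$,*
$$R(f_0)+R(f_i)\ge\frac{c_0T\Delta}2\exp\Big(-\frac12\,\mathbb E_0\sum_tU(x_t)\Big).$$

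*Proof.* Let $P_i$ be the law of the transcript under $f_i$. The chain rule gives $\mathrm{KL}(P_0\|P_i)=\frac12\mathbb E_0\sum_t(f_i-f_0)^2(x_t,w_t)$. For some $i$, this is at most $\frac12\mathbb E_0\sum_tU(x_t)$.

By hypothesis, $R(f_0)+R(f_i)\ge c_0T\Delta\int\min(dP_0,dP_i)$. The integral is at least $\frac12e^{-\mathrm{KL}(P_0\|P_i)}$ (Tsybakov, 2009, Lemma 2.6). ∎

**Step 1: A common template.** Let $\varphi(x)=x^{(1)}e^{-|x|^2/2}$, where $x^{(1)}$ is the first coordinate. This function takes values in $[0,1]$, vanishes when $x^{(1)}=0$, and is bounded away from zero when $x^{(1)}\ge1/2$. Its product with any polynomial in $x$ and any smooth function of $w$ belongs to every candidate RKHS.

A *hard family of exponent $u>0$ for $\theta$* consists, for each small $\Delta$, of a pair $(\alpha,\mathbb P_W)$, an objective $f_0$, and $N\asymp\Delta^{-u}$ alternatives
$$f_i=f_0-2\Delta\,\varphi(x)\,\chi_i(x,w),\qquad 0\le\chi_i\le1,\qquad\sum_i\chi_i\le C,$$
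with the following properties:

1. The norm of $f_0$ is bounded in each candidate RKHS, and $\|f_i\|_\theta\le C$.
2. $F_0\ge\Delta\varphi$ and $\min F_0=0$.
3. $\min F_i\le-c_0\Delta$ for all $i\ge1$.

For such a family, $F_i\ge F_0-2\Delta\varphi\ge-\Delta\varphi$. Therefore
$$\mathrm{gap}_0+\mathrm{gap}_i\ge c_0\Delta,\qquad\frac1N\sum_i(f_i-f_0)^2\le C\Delta^{1+u}\,\mathrm{gap}_0.$$

Fix any candidate $\theta_0$. Multiply all objectives by one constant so that $\|f_0\|_{\theta_0}\le1$ and $\|f_i\|_\theta\le1$. CVaR and VaR are positively homogeneous, so only the constants change.

Suppose the algorithm has exponent $r_0$ on the unit ball of $\theta_0$ and exponent $r_1$ on that of $\theta$. Take $r'>r_0$ and $\Delta=T^{-r'/(1+u)}$. Then $\Delta^{1+u}R(f_0)\to0$, and Lemma 10 yields
$$\max(r_0,r_1)\ge1-\frac{r'}{1+u}.\tag{10}$$

Now let $r$ be attainable, and let $r'\downarrow r_0=r(\theta_0)$. Choosing $\theta_0=\theta$, and then instead choosing $r(\theta_0)$ arbitrarily close to $m$, gives
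$$r(\theta)\ge\frac{1+u}{2+u}\qquad\text{and}\qquad r(\theta)\ge1-\frac m{1+u}.\tag{11}$$

To construct hard families, fix a smooth $\psi$ with values in $[0,1]$ and $\psi(0)=1$, supported in the open cube of side one centered at the origin. Put $\psi_{z,h}=\psi((\cdot-z)/h)$. By Sobolev scaling, its Matérn-$\nu$ norm is $O(h^{-\nu})$ for $h\le1$. Bumps whose centers are $h$-separated in the maximum norm have disjoint supports.

**Step 2: Exponent $d/\nu_X$ for both risk measures.** Let $\nu_X<\infty$ and $h=\Delta^{1/\nu_X}$. Choose $N\asymp h^{-d}$ designs $x_i$ that are $h$-separated and have first coordinate at least $1/2$. Take $f_0=\Delta\varphi$ and $\chi_i=\psi_{x_i,h}(x)$.

Multiplication by $\varphi$ is bounded on Sobolev spaces, which gives property 1. Nothing depends on $w$, so $F_0=\Delta\varphi$ and $F_i(x_i)=-\Delta\varphi(x_i)$. This gives properties 2 and 3.

**Step 3: Exponent $d_W/\nu_W$ for VaR.** Fix any $\alpha\in(0,1)$ and let $h=\Delta^{1/\nu_W}$. Choose $N\asymp h^{-d_W}$ scenarios $w_i$ that are $h$-separated and have first coordinate at least $1/2$. Put $\beta=\min\{\alpha,(1-\alpha)/N\}$. Give the origin mass $\alpha-\beta$, and spread the remaining mass evenly over the $w_i$. Each $w_i$ then has mass at least $\beta$.

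Let $\zeta$ be a fixed smooth function with $\zeta(0)=-1$ and $\zeta=1$ on $\{w^{(1)}\ge1/2\}$. Take $f_0=\Delta\varphi(x)\zeta(w)$ and $\chi_i=\psi_{w_i,h}(w)$. Property 1 holds because $\Delta h^{-\nu_W}=1$.

When $\varphi(x)>0$, the loss takes only the values $\pm\Delta\varphi(x)$. The negative value has probability below $\alpha$ under $f_0$, and at least $\alpha$ under $f_i$. Thus $F_0=\Delta\varphi$ and $F_i=-\Delta\varphi$, which gives properties 2 and 3. Steps 2 and 3, together with (11), prove necessity in Theorem 6(b).

**Step 4: A moving tail for CVaR.** Let $d'=\min(d,d_W)$ and $u=\min(d_W/\nu_W,\,d'/2)$. We construct a hard family of exponent $u$, in which each design region has its own worst scenarios. Put
$$n=\lfloor\Delta^{-u/d'}\rfloor,\qquad S=(n+1)^{d'}\asymp\Delta^{-u},\qquad h=\tfrac14S^{-1/d_W}.$$
The choice of $u$ ensures $\Delta\le n^{-2}$ and $\Delta h^{-\nu_W}\le C$. Write $x'$ and $w'$ for the first $d'$ coordinates.

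There exist $S$ scenarios that are $h$-separated and whose projections $w'$ form the grid $\{0,1/n,\dots,1\}^{d'}$. If $hn\le1$, which includes the case $d_W=d'$, the projections are already separated. Otherwise, choose the remaining coordinates one scenario at a time. At most $(3hn)^{d'}$ earlier scenarios have projections within $h$ of the current one. They exclude a volume of at most
$$(3hn)^{d'}(2h)^{d_W-d'}\le(3h)^{d_W}S<1,$$
so a valid choice always remains.

Let $\mathbb P_W$ be uniform on these scenarios, and take any $\alpha$ with $1-\alpha\le1/S$. CVaR is then the maximum over the scenarios. Define
$$f_0(x,w)=\varphi(x)\Big(\Delta+\frac{d'}{4n^2}-|x'-w'|^2\Big).$$
Every $x'$ has a grid point within squared distance $d'/(4n^2)$, so property 2 holds.

Index the alternatives by the $N\asymp S$ grid cells $Q$ whose centers have first coordinate at least $1/2$. Let $\chi_Q(w)$ be the sum of the bumps of width $h$ at the $2^{d'}$ scenarios that project to the corners of $Q$. Then $0\le\chi_Q\le1$ and $\sum_Q\chi_Q\le2^{d'}$. Property 1 holds because $f_0$ is $\varphi$ times a quadratic with bounded coefficients, and $\Delta h^{-\nu_W}\le C$.

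Finally, take a design $x$ with $x'$ at the center of $Q$. At the corner scenarios, $f_Q(x,w)=-\Delta\varphi(x)$. Every other scenario has $|x'-w'|^2\ge d'/(4n^2)+2/n^2$, and therefore
$$f_Q(x,w)\le\varphi(x)(\Delta-2/n^2)\le-\Delta\varphi(x).$$
This is property 3.

By Step 2, this construction and (11), the second term of (7) is necessary with the exponent
$$\max\{d/\nu_X,\ \min(d_W/\nu_W,\,d'/2)\}.$$
This equals $a_\theta$ if $d_W\ge d$, if $\nu_W\ge2$, or if $\nu_X\le2$.

**Step 5: The oracle exponent for CVaR.** In view of Step 2, it remains to show $r(\theta)\ge(1+u)/(2+u)$ for $u=d_W/\nu_W$. Let $\mathbb P_W$ be uniform on the $N$ scenarios of Step 3, and let $1-\alpha=1/N$. Take
$$f_0=-\Delta\varphi(x),\qquad f_i=f_0+2\Delta\varphi(x)\psi_{w_i,h}(w),\qquad h=\Delta^{1/\nu_W}.$$
These objectives have bounded $\theta$-norm, and we rescale them as in Step 1. Before rescaling, $F_0=-\Delta\varphi$ and $F_i=\Delta\varphi$, so $\mathrm{gap}_0+\mathrm{gap}_i=\Delta\max\varphi$.

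Apply Lemma 10 with $U=C\Delta^{2+u}$ and $\Delta=T^{-1/(2+u)}$. One of the objectives has regret $\Omega(T^{(1+u)/(2+u)})$. This completes the proof of Theorem 6. ∎

**Step 6: Necessity in Theorem 8.** Suppose the guarantee holds with $1/2\le m<m^\star$. Choose $u,r_0,r'$ such that
$$m<r_0<r'<r_1:=\frac{1+u}{2+u}<m^\star.$$
Then $0<u<d/2$ and $u/(2+u)<\tau$. Let $\theta=(\infty,d_W/u)$, and choose $\theta_0\in\Theta$ with $r^\star(\theta_0)\le r_0$. The algorithm has exponent $r_0$ at $\theta_0$ and exponent $r_1$ at $\theta$.

The family of Step 4 has exponent $u$ for $\theta$. At $\Delta=T^{-r'/(1+u)}$ it uses
$$S\asymp T^{r'u/(1+u)}\le T^{u/(2+u)}=o(T^\tau)$$
scenarios. The prescribed level therefore satisfies $1-\alpha\le1/S$ for large $T$, and (10) applies. It gives
$$r_1\ge1-\frac{r'}{1+u}>1-\frac{r_1}{1+u}=r_1,$$
a contradiction. ∎
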